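\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Vn}{\overline{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\smallskip\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mdr}{mid}

\begin{document}
\title{\textbf{Exact Network-Independent Tuning Conditions for Large-Signal
Stability of Optimization-Based Secondary Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines which tunings of a sampled-data optimization-based secondary voltage controller are stable on every network. We use the model of Khatana, Chakraborty and Salapaka, which has lossless lines, inductive shunts and decoupled power flow. The effective gains are positive, the sampling intervals are bounded, and the voltage tolerance is minimally relaxed if the optimization problem is infeasible. With exact optimization, a set of tunings is stable for all networks, tolerances and sampling schedules if and only if its members share one voltage gain and satisfy explicit scalar inequalities. In that case the positive steady state is unique and exponentially attracts every trajectory whose voltages remain nonnegative. Under local bounds on the loading, explicit invariant sets guarantee positive voltages and recursive feasibility. Every other set of tunings is unstable on some tree network. For a given network and arbitrary positive tunings, linear inequalities certify invariance, exponential convergence and robustness to solver errors. They hold whenever the earlier boundedness certificate holds with at least three buses and a voltage radius not exceeding the nominal voltage.
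\end{abstract}

\section{Introduction}
Grid-forming (GFM) distributed energy resources (DERs) set the voltage and frequency of an islanded network through droop laws, while grid-following (GFL) DERs supply dispatched power. Droop alone leaves voltage offsets and unequal reactive power sharing, and a secondary layer is used to trade one against the other~\cite{dapi}. Khatana, Chakraborty and Salapaka proposed a secondary layer that samples local measurements, solves a constrained consensus problem, and interpolates toward its solution~\cite{iecon,src}. Such a controller is meant for plug-and-play operation. Its gains should therefore be chosen without knowledge of the lines, the number of DERs, or the time that the solver needs.

The closest result is Theorem~1 of~\cite{src}, which also appears in~\cite{vpp}. Assuming positive voltages and filter time constants of at least one, it gives a forward-invariant ellipsoid. It does not give convergence, uniqueness of the steady state, or feasibility of the optimization problem. Its proof uses an inequality between Lyapunov constants without verifying it, so we read that inequality as a hypothesis. For any fixed tuning it fails once the interpolation is fast or the lines are strong (Lemma~\ref{lem:source}). For primary control alone, global boundedness is proved in~\cite{schiffer}, and the cooperative structure of quadratic droop is exploited in~\cite{jafarian}. General optimization-in-the-loop systems have been treated by small-gain arguments for long sampling periods~\cite{fes}, for contracting subsystems at any period~\cite{chen}, and for monotone plants in continuous time~\cite{bianchi}. These results give sufficient conditions. They do not identify the tunings of the present controller that work on every network.

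We identify these tunings exactly, for the model and conventions of Section~\ref{sec:setup}. Write $a_i=1+\beta_{Q_i}>0$ and $b_i=1+\beta_{V_i}>0$ for the gains of DER $i$. For the controller of~\cite{src}, the condition is
\begin{equation}\label{eq:region}
b_1=\dots=b_n=b\ge1,\qquad b-1\le a_i\le\tfrac14\bigl(b+\sqrt{9b^2-8b}\bigr).
\end{equation}
The results are as follows: i)~on a given network, linear inequalities that involve no time constant certify invariance and exponential convergence, and they follow from the certificate of~\cite{src} when $n\ge3$ and its voltage radius is at most nominal; ii)~under~\eqref{eq:region} and exact optimization, every network has a unique positive steady state, which exponentially attracts all trajectories with nonnegative voltages; iii)~any set of tunings that violates~\eqref{eq:region}, even by an arbitrarily small mismatch in the $b_i$, is unstable for some tree network, tolerance and sampling period; iv)~the power-sharing tuning of~\cite{src} violates~\eqref{eq:region}, but becomes stable on every network if only a fraction of each update is applied, and we find the largest such fraction; and v)~on connected networks, exponential convergence of the voltages yields input-to-state stability of the frequency loop with unequal filter time constants. The sufficiency proofs use weighted maximum norms from the theory of positive systems~\cite{rantzer} and a comparison argument of Halanay type~\cite{halanay}. The necessity proof constructs networks that act as delay lines.

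\section{Control Setup}\label{sec:setup}
There are $n$ GFM-DER buses, with line weights $w_{ij}=w_{ji}=-B_{ij}\ge0$ and shunts $\sigma_i=-B_i^{\rm sh}>0$. The reactive power injections are
\begin{equation}\label{eq:Q}
Q_i(V)=V_i(\mathcal BV)_i,\qquad (\mathcal BV)_i:=\sigma_iV_i+\textstyle\sum_jw_{ij}(V_i-V_j).
\end{equation}
Let $\Vn>0$ be the nominal voltage, $r_i>0$ the droop coefficients and $\tau_i>0$ the filter time constants. The compensated droop law of~\cite{src}, with secondary input $u_i$, reads
\begin{equation}\label{eq:droop}
b_i(V_i-\Vn)=u_i-a_ir_i\overline Q_i,\qquad \tau_i\dot{\overline Q}_i=-\overline Q_i+Q_i(V).
\end{equation}
We call $(a_i,b_i)\in\R^2_{>0}$ the \emph{tuning} of DER $i$. At a sampling instant $t_s$, the consensus problem of~\cite{src} reduces to the scalar problem
\begin{equation}\label{eq:opt}
\begin{gathered}
x_s:=\arg\min_{x}\ \textstyle\sum_i\frac12(x-\alpha_i)^2\quad\text{subject to}\quad|x-m_i|\le V_\Delta\ \ \forall i,\\
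\alpha_i:=a_i(\Vn-V_i)-(b_i-1)r_i\overline Q_i,\qquad m_i:=a_ir_i\overline Q_i-(b_i-1)(\Vn-V_i),
\end{gathered}
\end{equation}
where $V_\Delta>0$ is a prescribed tolerance. The infeasible case is not specified in~\cite{src}. In that case we enlarge $V_\Delta$, for that sample only, to the smallest feasible value. Theorem~\ref{thm:main}(iii) gives conditions under which this rule is never used.

A distributed solver such as that of~\cite{admm} returns values $x_{s,i}$ with $|x_{s,i}-x_s|\le\varepsilon$. The sampling instants satisfy $t_0=0$ and $t_{s+1}-t_s=\Delta_s+\Delta\le T$, where $\Delta_s\ge0$, $\Delta>0$ and $T<\infty$ are otherwise arbitrary. The input $u_i$ is held on $[t_s,t_s+\Delta_s]$ and then moves affinely to
\begin{equation}\label{eq:update}
u_i(t_{s+1})=(1-\eta)u_i(t_s)+\eta x_{s,i},\qquad \eta\in(0,1].
\end{equation}
The controller of~\cite{src} is the case $\eta=1$. A smaller $\eta$ is the classical averaging of a fixed-point iteration~\cite{mann}, and it leaves the steady states unchanged.

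We assume that $|u_i(0)-c(0)|\le\varepsilon$ for some scalar $c(0)$. For $\eta=1$ this is automatic from $t_1$ on. Let $c(t)$ obey the same interpolation law with $x_s$ in place of $x_{s,i}$. Then $|u_i(t)-c(t)|\le\varepsilon$ for all $t$, and $u=c\one$ if $\varepsilon=0$.

For a vector $y$, let $\avg y$ be the mean of its entries and $\mdr y:=(y_{\max}+y_{\min})/2$. Products and absolute values inside $\avg\cdot$ are entrywise. Define
\[
k_i:=\frac{a_ir_i}{b_i},\quad f_i:=\frac1{b_i},\quad g_i:=\frac{a_i}{b_i},\quad h_i:=\frac{1-b_i}{a_i},\quad\gamma_i:=b_i(g_i+h_i),\quad p:=1-\eta-\eta\avg g .
\]

\section{Stability Analysis}
In the variables $z_i:=k_i\overline Q_i$ and $v_i:=V_i-\Vn$, the plant~\eqref{eq:droop} becomes
\begin{equation}\label{eq:plant}
v_i=f_iu_i-z_i,\qquad \tau_i\dot z_i=-z_i+k_iQ_i(V).
\end{equation}
Substituting the first relation into~\eqref{eq:opt} gives
\begin{equation}\label{eq:data}
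\alpha_i=-g_iu_i+\gamma_iz_i=h_iu_i-\gamma_iv_i,\qquad m_i=(1-f_i)u_i+z_i=u_i-v_i,
\end{equation}
and hence
\begin{equation}\label{eq:alphau}
\alpha_i-u_i=-b_i\bigl[(1+g_i)v_i+(1-h_i)z_i\bigr].
\end{equation}
A \emph{positive steady state} is a constant solution $V^\star>0$, $z^\star$, $u=u^\star\one$ of the loop with $\varepsilon=0$. A set is \emph{forward invariant} if a trajectory that lies in it at a sampling instant remains in it afterwards. Between samples the vector field is locally Lipschitz, so a solution continues as long as it is bounded.

\subsection{Analysis of the GFM-DER Voltage Loop}
We begin with a fixed network and arbitrary tunings. Given a positive steady state, set
\[
J(V):=\diag(V)\mathcal B+\diag(\mathcal BV^\star),\qquad \tilde c:=c-u^\star,\qquad\tilde z:=z-z^\star .
\]

\begin{theorem}\label{thm:cert}
Consider a positive steady state and a box $\mathcal K=\{V:V^-\le V\le V^+\}$ with $0\le V^-\le V^\star\le V^+$. Suppose that $\theta\in\R^n_{>0}$, $\mu>0$ and $\varrho\le1$ satisfy, for all $i$,
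\begin{gather}
(1-\mu)\theta_i+k_i(J(V)\theta)_i\ge k_i|(J(V)f)_i|\quad\text{for }V\in\{V^-,V^+\},\label{eq:C1}\\
|p|+\eta\avg{|\gamma|\theta}\le\varrho,\qquad|1-\eta f_i|+\eta\theta_i\le\varrho,\label{eq:C2}
\end{gather}
and that $\varrho<1$ or $\varepsilon=0$. Define $W:=\max\{|\tilde c|,\max_i|\tilde z_i|/\theta_i\}$ and
\[
\Gamma_1:=\eta\max_i\max\{g_i,|1-f_i|\},\quad
\Gamma_2:=\max_{i,\,V\in\mathcal K}\frac{k_i}{\theta_i}\sum_j|J_{ij}(V)|f_j,\quad
\Gamma:=\max\Bigl\{\frac{\Gamma_1}{1-\varrho},\frac{\Gamma_2}\mu\Bigr\},
\]
with $\Gamma\varepsilon:=0$ if $\varepsilon=0$. Let $\lambda\ge0$ satisfy $\lambda\tau_{\max}\le\mu$ and $\varrho\le e^{-2\lambda T}$. Then, as long as $V$ remains in $\mathcal K$,
\begin{equation}\label{eq:W}
W(t)\le e^{-\lambda(t-T)}W(0)+\Gamma\varepsilon .
\end{equation}
Moreover, $V$ remains in $\mathcal K$ for all time if, for all $i$,
\begin{equation}\label{eq:inside}
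(f_i+\theta_i)(W(0)+\Gamma\varepsilon)+f_i\varepsilon<\min\{V_i^\star-V_i^-,\,V_i^+-V_i^\star\}.
\end{equation}
\end{theorem}

\begin{proof}
The argument has four steps.

\step{Step 1: Error dynamics.}
By~\eqref{eq:Q}, the identity $Q(V)-Q(V^\star)=J(V)(V-V^\star)$ is exact. Hence, for $V\in\mathcal K$,
\begin{equation}\label{eq:err}
\tau_i\dot{\tilde z}_i=-\tilde z_i-k_i(J(V)\tilde z)_i+k_i(J(V)f)_i\,\tilde c+d_i,\qquad|d_i|\le\theta_i\Gamma_2\varepsilon .
\end{equation}
The off-diagonal entries of $J(V)$ are $-V_iw_{ij}\le0$. Row $i$ of $J(V)$ is an affine function of $V_i$ alone. By convexity, \eqref{eq:C1} therefore holds on all of $\mathcal K$.

\step{Step 2: One controller update.}
By Lemma~\ref{lem:opt}(c), $\tilde c(t_{s+1})$ lies in the convex hull of the numbers $(1-\eta)\tilde c+\eta\avg{\alpha-\alpha^\star}$ and $(1-\eta)\tilde c+\eta(m_i-m_i^\star)$, evaluated at $t_s$. By~\eqref{eq:data}, these differ by at most $\Gamma_1\varepsilon$ from $p\tilde c+\eta\avg{\gamma\tilde z}$ and $(1-\eta f_i)\tilde c+\eta\tilde z_i$, respectively. Thus~\eqref{eq:C2} gives
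\begin{equation}\label{eq:onestep}
|\tilde c(t_{s+1})|\le\varrho W(t_s)+\Gamma_1\varepsilon .
\end{equation}

\step{Step 3: Comparison.}
Fix $R>\Gamma\varepsilon$ and put $\rho(t):=e^{-\lambda(t-T)}W(0)+R$. We prove by induction on $s$ that
\[
|\tilde c(t_s)|\le\rho(t_s+T),\qquad|\tilde z_i(t_s)|\le\theta_i\rho(t_s)\quad\forall i .
\]
This is clear for $s=0$. If it holds at $t_s$, then $W(t_s)\le\rho(t_s)$. Since $(1-\varrho)R\ge\Gamma_1\varepsilon$ and $\varrho\le e^{-2\lambda T}$, \eqref{eq:onestep} yields
\[
|\tilde c(t_{s+1})|\le\rho(t_s+2T)\le\rho(t_{s+1}+T).
\]
On $[t_s,t_{s+1}]$ the value $\tilde c(t)$ lies between its endpoint values, so $|\tilde c(t)|\le\rho(t_s+T)\le\rho(t)$.

Suppose that at some time in this interval $|\tilde z_j|\le\theta_j\rho$ for all $j$, and $\pm\tilde z_i=\theta_i\rho$ for some $i$. The sign pattern of $J$, together with~\eqref{eq:err} and~\eqref{eq:C1}, gives
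\begin{align*}
\pm\tau_i\dot{\tilde z}_i&\le-\rho\bigl[\theta_i+k_i(J\theta)_i-k_i|(Jf)_i|\bigr]+\theta_i\Gamma_2\varepsilon\\
&\le-\mu\theta_i\rho+\theta_i\Gamma_2\varepsilon<-\mu\theta_i(\rho-R)\le\tau_i\theta_i\dot\rho .
\end{align*}
So no bound $|\tilde z_i|\le\theta_i\rho$ can be crossed. This completes the induction and shows that $W\le\rho$. Letting $R\downarrow\Gamma\varepsilon$ proves~\eqref{eq:W}.

\step{Step 4: Confinement.}
Take $\lambda=0$ in~\eqref{eq:W}. While $V\in\mathcal K$, the deviation $|V_i-V_i^\star|$ is at most the left side of~\eqref{eq:inside}. Hence $V$ starts in the interior of $\mathcal K$ and cannot reach its boundary.
\end{proof}

For fixed $\mu$ and $\varrho$, conditions~\eqref{eq:C1}--\eqref{eq:C2} are linear in $\theta$, and they contain neither the $\tau_i$ nor the sampling times. We next compare them with the certificate of~\cite[Theorem~1]{src} for radii $(R_V,R_q)$, which is recalled in Lemma~\ref{lem:source}.

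\begin{proposition}\label{prop:compare}
Let $\eta=1$, $\varepsilon=0$ and $R_V\le\Vn\min\{1,2\sqrt n-2\}$, and suppose that the certificate of~\cite{src} holds. Then there is a positive steady state for which~\eqref{eq:C1}--\eqref{eq:C2} hold with $\varrho<1$ on $\mathcal K=[0,\Vn+R_V]^n$. In particular, every trajectory that stays in the ball $\|v\|_2\le R_V$ converges to it exponentially.
\end{proposition}

\begin{proof}
We use the notation of Lemma~\ref{lem:source}. For $V,V'\in\mathcal K$, the absolute row sums of $\diag(V)\mathcal B+\diag(\mathcal BV')$ are at most $2d_B(\Vn+R_V)\le L_Q$. Put $C:=R/X_\star$. Since $R\le\Vn$, Lemma~\ref{lem:source} and the definition of $X_\star$ give
\begin{equation}\label{eq:Cbounds}
1/b_{\min}+k_{\max}L_QC<C,\qquad C(B_1+B_2L_Q)<1 .
\end{equation}

\step{Step 1: Steady state.}
On the cube $\|v\|_\infty\le R$, define $F_i(v):=(x-a_ir_iQ_i(V))/b_i$, where $x$ solves~\eqref{eq:opt} with $\overline Q=Q(V)$. On this cube $\|Q(V)-\widehat Q\|_\infty\le L_QR\le R_q$, so Lemma~\ref{lem:opt}(a) gives $|x-a_ir_i\widehat Q_i|\le X_\star$. Therefore
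\[
|F_i(v)|\le X_\star/b_{\min}+k_{\max}L_QR<R .
\]
By Brouwer's theorem $F$ has a fixed point, as in~\cite[Theorem~2]{src}. It is a positive steady state.

\step{Step 2: Weights.}
Take $\theta_i:=k_iL_QC$. By~\eqref{eq:Cbounds}, $f_j+\theta_j<C$ for all $j$. Thus $k_i(|(J\theta)_i|+|(Jf)_i|)<\theta_i$, which gives~\eqref{eq:C1} for small $\mu>0$. Using $1\le|b_i-1|+b_i$ in the second line,
\begin{align*}
g_i+|\gamma_i|\theta_i&\le a_i(f_i+\theta_i)+|b_i-1|b_i\theta_i/a_i\le C(a_i+|b_i-1|r_iL_Q),\\
|1-f_i|+\theta_i&\le|b_i-1|(f_i+\theta_i)+b_i\theta_i\le C(|b_i-1|+a_ir_iL_Q).
\end{align*}
Both right sides are at most $C(B_1+B_2L_Q)<1$, which proves~\eqref{eq:C2}. Now apply Theorem~\ref{thm:cert} from $t_1$ on.
\end{proof}

We now remove the dependence on the network. Call a set $\mathcal C\subset\R^2_{>0}$ of tunings \emph{$\eta$-admissible} if all its members $(a,b)$ have the same $b$ and satisfy
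\begin{equation}\label{eq:adm}
b\ge\eta,\qquad\Bigl|1-\eta-\eta\frac ab\Bigr|+\eta\Bigl|\frac ab+\frac{1-b}a\Bigr|\le1 .
\end{equation}
For $\eta=1$ the second inequality says that $2g+h\le1$ and $h\ge-1$, where $g=a/b$ and $h=(1-b)/a$. Hence $1$-admissibility is exactly~\eqref{eq:region}. For example, $\beta_{V_i}=0$ allows any $\beta_{Q_i}\in(-1,-\frac12]$.

\begin{theorem}\label{thm:main}
Let the tunings belong to an $\eta$-admissible set, let $\varepsilon=0$, and put $K:=\max_ik_i\sigma_i$. The following hold for every network, all $\tau_i>0$ and $V_\Delta>0$, and every sampling schedule of Section~\ref{sec:setup}.
\begin{itemize}
\item[(i)] There is exactly one positive steady state, and $|\mdr V^\star-\Vn|\le V_\Delta$. If $K\Vn^2\le2V_\Delta$, then~\eqref{eq:opt} is feasible there and $|V_i^\star-\Vn|\le V_\Delta$ for all $i$.
\item[(ii)] Let $D:=\max\{|\tilde c|/b,\|\tilde z\|_\infty\}$, so that $\|V-V^\star\|_\infty\le2D$. For every initial state, as long as the voltages are nonnegative,
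\[
D(t)\le D(0)\min\{1,2e^{-\lambda(t-T)}\},\qquad
\lambda:=\min\Bigl\{\frac1{2\tau_{\max}},\frac{\min\{1-|p|,\eta/b\}}{4T(1+\bar\kappa)}\Bigr\}>0,
\]
where $\bar\kappa:=2K(\Vn+V_\Delta+D(0))$. The voltages are positive for all time if $2D(0)<V^\star_{\min}$.
\item[(iii)] If $K\Vn^2\le Z<\Vn/2$, then the set $\mathcal S_Z:=\{|c|\le bZ,\ 0\le z_i\le Z\ \forall i\}$ is forward invariant. On it, $0<\Vn-2Z\le V_i\le\Vn+Z$, so (ii) applies for all time. If also $Z\le2V_\Delta$, then~\eqref{eq:opt} is feasible everywhere on $\mathcal S_Z$.
\end{itemize}
\end{theorem}

The rate in (ii) and the sets in (iii) involve neither the line weights nor the number of buses.

\begin{proof}
We first construct a steady state and then apply Theorem~\ref{thm:cert} twice.

\step{Step 1: Plant equilibria.}
For constant $c$, put $E:=\Vn+c/b$, so that $V=E\one-z$. The positive equilibria of~\eqref{eq:plant} solve $V_i+k_iQ_i(V)=E$. They are the critical points on $\R^n_{>0}$ of
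\[
\tfrac12V^\top\mathcal BV+\textstyle\sum_i(V_i-E\ln V_i)/k_i ,
\]
an energy function of the kind used in~\cite{schiffer}. For $E>0$ this function has positive definite Hessian and tends to infinity at the boundary and at infinity. It thus has a unique critical point $V(E)$, which is continuous in $E$ by the implicit function theorem.

Consider any positive equilibrium. At a bus of largest voltage, $Q_i\ge\sigma_iV_i^2>0$. At a bus of smallest voltage, $Q_i\le\sigma_iV_i^2$. These buses have the smallest and the largest $z_i$, respectively. Therefore
\begin{equation}\label{eq:maxpr}
0<z_i=E-V_i\le KV_{\min}^2\qquad\forall i .
\end{equation}

\step{Step 2: Existence.}
Let $x(E)$ be the optimizer at $V(E)$. As $E\downarrow0$, \eqref{eq:maxpr} gives $V,z\to0$, while $c\to-b\Vn$. By~\eqref{eq:data},
\[
\avg\alpha-c\to(1+\avg g)b\Vn>0,\qquad\mdr m-c=\Vn-\mdr V\to\Vn>0 .
\]
So $x-c>0$ for small $E$, by Lemma~\ref{lem:opt}(a). As $E\to\infty$, \eqref{eq:maxpr} forces $V_{\min}\to\infty$, and Lemma~\ref{lem:opt}(b) gives $x-c\le\Vn+V_\Delta-\mdr V<0$. Hence $x=c$ for some $E$, which is a positive steady state. Lemma~\ref{lem:opt}(b) gives $|\mdr V^\star-\Vn|\le V_\Delta$.

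If~\eqref{eq:opt} is infeasible there, then $u^\star=\mdr m^\star$, so $\mdr V^\star=\Vn$. By~\eqref{eq:maxpr}, it follows that $2V_\Delta<V^\star_{\max}-V^\star_{\min}<K\Vn^2$. If it is feasible, its constraints read $|v_i^\star|\le V_\Delta$. This proves (i), except for uniqueness.

\step{Step 3: The gain inequalities.}
Let $p_i:=1-\eta-\eta g_i<1$. By~\eqref{eq:adm}, $p_i\ge-1$. Equality would require $g_i=2/\eta-1\ge1$ and $g_i+h_i=0$. The latter means $a_i^2=b(b-1)$, so that $g_i<1$, a contradiction. Averaging over $i$ gives
\[
|p|<1,\qquad\eta\avg{|g+h|}\le1-|p| .
\]
For $V\ge0$, \eqref{eq:maxpr} shows that
\[
\kappa_i(V):=k_i(J(V)\one)_i=k_i\sigma_iV_i+z_i^\star/V_i^\star\ge0 .
\]
The line weights have cancelled from this expression. Take $\theta=(\vartheta/b)\one$ with $0<\vartheta\le1$. Since $b\ge\eta$, conditions~\eqref{eq:C1}--\eqref{eq:C2} hold if
\begin{equation}\label{eq:scalar}
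(1-\mu)\vartheta\ge(1-\vartheta)\kappa_i(V)\ \text{ on }\mathcal K,\qquad\varrho=1-(1-\vartheta)\min\{1-|p|,\eta/b\}.
\end{equation}

\step{Step 4: Convergence and uniqueness.}
The choice $\vartheta=\mu=\varrho=1$ satisfies~\eqref{eq:scalar} on every box in $\R^n_{\ge0}$. Theorem~\ref{thm:cert} with rate zero gives $D(t)\le D(0)$ while $V\ge0$. This also proves the last claim of (ii).

The trajectory thus lies in the box $0\le V\le V^\star+2D(0)\one$. On this box, by~\eqref{eq:maxpr},
\[
\kappa_i(V)\le K\bigl(V^\star_{\max}+2D(0)+V^\star_{\min}\bigr)\le\bar\kappa .
\]
So~\eqref{eq:scalar} holds with $\mu=\frac12$ and $\vartheta=1-1/(2+2\bar\kappa)\ge\frac12$. For this choice $bD\le W\le2bD$ and $\varrho\le1-2\lambda T\le e^{-2\lambda T}$. Theorem~\ref{thm:cert} now proves (ii). Any other positive steady state is a constant trajectory to which (ii) applies, so uniqueness follows.

\step{Step 5: Invariance and feasibility.}
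Let the state be in $\mathcal S_Z$ at $t_s$. By Lemma~\ref{lem:opt}(a) and~\eqref{eq:data}, $c(t_{s+1})$ lies between
\[
pc+\eta\avg{\gamma z}\qquad\text{and}\qquad(1-\eta/b)c+\eta\mdr z .
\]
Both have modulus at most $bZ$, by Step~3 and $b\ge\eta$. Hence $|c|\le bZ$ on $[t_s,t_{s+1}]$. For such $c$ and $z\in[0,Z]^n$ we have $\Vn-2Z\le V_i\le\Vn+Z$ and
\[
\tau_i\dot z_i=-z_i+k_i\sigma_iV_i^2+k_iV_i\textstyle\sum_jw_{ij}(z_j-z_i).
\]
On the face $z_i=0$ the right side is positive. On the face $z_i=Z$ we have $V_i\le\Vn$, so it is at most $-Z+K\Vn^2\le0$. By Nagumo's theorem, $z$ stays in $[0,Z]^n$. Finally, $m_{\max}-m_{\min}=z_{\max}-z_{\min}\le Z$, which gives feasibility if $Z\le2V_\Delta$.
\end{proof}

Having shown that admissibility is sufficient, we prove that it is necessary even for local stability. We use plant equilibria with a flat profile $V^\star=V_0\one$, for which $z_j^\star=k_j\sigma_jV_0^2$. With $y:=V-V^\star$ and $\kappa_j:=2z_j^\star/V_0$, the linearization of~\eqref{eq:plant} there is
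\begin{equation}\label{eq:lin}
\tau_j\dot y_j=-(1+\kappa_j)y_j+k_jV_0\textstyle\sum_iw_{ji}(y_i-y_j)+f_j(\tilde c+\tau_j\dot{\tilde c}).
\end{equation}

\begin{theorem}\label{thm:converse}
Let $\varepsilon=0$, and suppose that $\mathcal C\subset\R^2_{>0}$ is not $\eta$-admissible. Then there are a tree network with tunings in $\mathcal C$ and all $\tau_i\ge1$, a tolerance $V_\Delta>0$, and a periodic sampling schedule for which the closed loop has an unstable positive steady state. Problem~\eqref{eq:opt} is strictly feasible at this steady state.
\end{theorem}

\begin{proof}
In each case below, the map over one sampling period is smooth near the steady state. It is therefore enough to show that its Jacobian has spectral radius greater than one. We use the networks of Lemma~\ref{lem:tree}. If all buses have the same tuning, and hence the same $\kappa_j=\kappa$, the function $H$ of that lemma is
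\begin{equation}\label{eq:Hhom}
H(\zeta)=(1-\vartheta\zeta^{-L})/b,\qquad\vartheta:=\kappa/(1+\kappa).
\end{equation}

\step{Step 1: Some $(a,b)\in\mathcal C$ violates the second inequality in~\eqref{eq:adm}.}
Use this tuning at every bus. We choose $\kappa>0$ so that
\begin{equation}\label{eq:viol}
|p|+\eta|g+h|\vartheta>1,\qquad V_0:=\Vn\Bigl(1+\frac{(1-h)\kappa}{2(1+g)}\Bigr)^{-1}>0 .
\end{equation}
If $h\le1$, any large $\kappa$ will do. If $h>1$, take $\kappa=\frac{3(1+g)}{2(h-1)}$. Then $V_0=4\Vn$ and $(g+h)\vartheta>1+g$, so $p+\eta(g+h)\vartheta>1$.

Put $z_j^\star:=\kappa V_0/2$ and $u^\star:=b(V_0-\Vn+\kappa V_0/2)$, and take $V_\Delta>|V_0-\Vn|$. By~\eqref{eq:alphau}, $\alpha_j^\star=u^\star$ for all $j$. The flat profile is thus a steady state at which all constraints are inactive. Near it, \eqref{eq:data} gives
\[
\tilde c(t_{s+1})=(1-\eta+\eta h)\tilde c(t_s)-\eta\gamma\avg{y(t_s)} .
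\]
By~\eqref{eq:Hhom}, the function $\chi$ of Lemma~\ref{lem:tree} is $\zeta-p-\eta(g+h)\vartheta\zeta^{-L}$. By~\eqref{eq:viol} and Lemma~\ref{lem:root}, it has a zero with $|\zeta|>1$ for some $L$. Lemma~\ref{lem:tree} gives instability.

\step{Step 2: The remaining cases, at the linear level.}
Now all members of $\mathcal C$ satisfy the second inequality in~\eqref{eq:adm}. Since $(1-\eta-\eta g)+\eta(g+h)=1+\eta(h-1)$, they all have $h\le1$. Take $V_0=\Vn$ and $u^\star>0$, and consider the feedback
\begin{equation}\label{eq:active}
\tilde c(t_{s+1})=\tilde c(t_s)-\eta y_1(t_s),
\end{equation}
for which $\chi(\zeta)=\zeta-1+\eta H(\zeta)$.

Suppose that some member has $b<\eta$, and use it at every bus. Then $\chi(\zeta)=\zeta-(1-\eta/b)-(\eta\vartheta/b)\zeta^{-L}$. For large $u^\star$, $\vartheta$ is close to one and $|1-\eta/b|+\eta\vartheta/b>1$. Lemma~\ref{lem:root} gives a zero with $|\zeta|>1$.

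Otherwise, two members have gains $b'<b''$. Take $L$ even, and use the first member for even $l$ and the second for odd $l$. Then
\[
\chi(-1)=-2+\eta\bigl[L(1/b'-1/b'')+f_\infty\bigr],
\]
which is positive for large $L$. As $\chi(\zeta)\to-\infty$ for real $\zeta\to-\infty$, there is a zero $\zeta<-1$.

In both cases Lemma~\ref{lem:tree} gives a tree with $n\ge4$ on which~\eqref{eq:lin} and~\eqref{eq:active} have a period map with spectral radius greater than one.

\step{Step 3: Realizing~\eqref{eq:active} by an active constraint.}
Keep $u^\star$ and all parameters of this tree except the shunts. For small $V_\Delta>0$, set
\[
v_1^\star:=-V_\Delta,\qquad v_j^\star:=V_\Delta/2\ \text{ at every other bus},\qquad z_j^\star:=f_ju^\star-v_j^\star\ \ \forall j .
\]
Determine the $\sigma_j$ from $z_j^\star=k_jQ_j(V^\star)$. As $V_\Delta\downarrow0$, they tend to their previous positive values, and the linearized plant tends to~\eqref{eq:lin}.

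Since $m_j^\star=u^\star-v_j^\star$, the feasible interval of~\eqref{eq:opt} is $[u^\star,u^\star+V_\Delta/2]$. Moreover,
\[
\avg{\alpha^\star}-u^\star=(\avg h-1)u^\star-\avg{\gamma v^\star}<0 .
\]
Indeed, if $\avg h<1$ this holds for small $V_\Delta$. Otherwise all $h_j=1$, so $\gamma_j=a_j+b_j=1$, and $\avg{v^\star}>0$ because $n\ge4$.

The optimizer is therefore $u^\star$, and we have a steady state. Near it $x_s=m_1-V_\Delta=c-y_1$, which is~\eqref{eq:active}. By continuity of eigenvalues, the steady state is unstable for small $V_\Delta$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:converse} show that local stability on all networks, for all tolerances and schedules, is equivalent to admissibility, and so already implies the large-signal conclusions. The destabilizing trees may be large and have widely spread parameters. A tuning that is not admissible can still be stable on a particular network, and Theorem~\ref{thm:cert} gives a sufficient test for this.

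We next turn to the tuning proposed for reactive power sharing in~\cite[Theorem~3]{src}, namely $a_i=1$ and a small common $b$. Here instability needs no special topology.

\begin{theorem}\label{thm:sharing}
Let $\varepsilon=0$, $a_i=1$ and $b_i=b\in(0,1)$ for all $i$.
\begin{itemize}
\item[(i)] This tuning is $\eta$-admissible if and only if $\eta\le2b/(2+2b-b^2)$. In that case Theorem~\ref{thm:main} applies, and $|r_iQ_i^\star-r_jQ_j^\star|\le2b(\Vn+V_\Delta)$ for all $i,j$.
\item[(ii)] Let $\eta=1$, and let all buses have the same $r$, $\sigma$ and $\tau$, with $b+2r\sigma\Vn\le\frac12$ and $br\sigma\Vn^2\le V_\Delta$. Then there is an unstable positive steady state for all line weights and every schedule with constant $\Delta_s$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $g=1/b$ and $h=1-b$. The second inequality in~\eqref{eq:adm} splits into $1-\eta b\le1$ and $\eta(2+2/b-b)\le2$. The latter is the stated bound, and it implies $\eta\le b$. By~\eqref{eq:droop}, $r_iQ_i^\star-r_jQ_j^\star=b(V_j^\star-V_i^\star)$. By Theorem~\ref{thm:main}(i), all $V_i^\star$ lie in $(0,2(\Vn+V_\Delta))$.

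(ii) Let $V_0\in(0,\Vn)$ solve $\Vn-V_0=br\sigma V_0^2/(1+b)$. By~\eqref{eq:alphau}, $V_0\one$ is a steady state, and its constraints are inactive because $\Vn-V_0<V_\Delta$. The subspace on which all $y_j$ are equal is invariant. Put $f_\infty:=1/(b+2r\sigma V_0)\in(2,1/b)$ and $\xi:=y_1-f_\infty\tilde c$. On this subspace, \eqref{eq:lin} becomes
\[
\tau\dot\xi=-(1+\kappa)\xi+\tau(1/b-f_\infty)\dot{\tilde c}.
\]
Hence there are $\pi_0\in(0,1)$ and $\pi_1>0$ such that the sampled values satisfy
\[
\xi_{s+1}=\pi_0\xi_s+\pi_1(\tilde c_{s+1}-\tilde c_s),\qquad\tilde c_{s+1}=(h-\gamma f_\infty)\tilde c_s-\gamma\xi_s .
\]
The characteristic polynomial is $(\zeta-h+\gamma f_\infty)(\zeta-\pi_0)+\gamma\pi_1(\zeta-1)$. Since $\gamma=1+b-b^2>1$, we have $\gamma f_\infty>2>1+h$, so the polynomial is negative at $\zeta=-1$. It therefore has a root below $-1$.
\end{proof}

Thus the sharing error can be made arbitrarily small without losing stability, by taking $\eta$ of order $b$. The price is that the positivity region of Theorem~\ref{thm:main}(ii), measured in $c$ and $r_i\overline Q_i$, has radius $bV^\star_{\min}/2$.

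\subsection{Analysis of the GFM-DER Frequency Loop}
The frequency model of~\cite{src} is
\[
\dot\delta_i=\omega_i,\qquad\tau_{P_i}\dot\omega_i=-(\omega_i-\overline\omega)-r_{\omega_i}\Bigl(G_{ii}V_i^2+\sum_jw_{ij}V_iV_j(\delta_i-\delta_j)-P_i^{\rm gfl}\Bigr).
\]
It is analyzed there for identical $\tau_{P_i}$, with the voltage-dependent coupling matrix treated as constant. Convergence of the voltages removes both restrictions by a standard perturbation argument. Let $\Pi:=I-\one\one^\top/n$, $\tilde\delta:=\Pi\delta$, $\tilde\omega:=\omega-\overline\omega\one$ and $P_i^{\rm net}:=P_i^{\rm gfl}-G_{ii}V_i^2$.

\begin{theorem}\label{thm:freq}
Let the network be connected and let $\tau_{P_i},r_{\omega_i}>0$ be arbitrary. Suppose that $V(t)\to V^\star>0$ exponentially, as in Theorem~\ref{thm:main}. Then there are $C,\lambda_\omega>0$ such that, for every locally bounded measurable $P^{\rm gfl}$,
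\[
\|(\tilde\delta,\tilde\omega)(t)\|\le Ce^{-\lambda_\omega t}\|(\tilde\delta,\tilde\omega)(0)\|+C\sup_{0\le t'\le t}\|P^{\rm net}(t')\| .
\]
The constant $C$ depends on the voltage trajectory only through its exponential bound.
\end{theorem}

\begin{proof}
Let $\mathcal L(V)$ be the Laplacian with weights $w_{ij}V_iV_j$, and put $\mathcal M:=\diag(\tau_{P_i}/r_{\omega_i})$ and $\mathcal D:=\diag(1/r_{\omega_i})$. On $\one^\perp\times\R^n$,
\[
\dot{\tilde\delta}=\Pi\tilde\omega,\qquad\mathcal M\dot{\tilde\omega}=-\mathcal D\tilde\omega-\mathcal L(V)\tilde\delta+P^{\rm net}.
\]
Call the system matrix $A(V)$. For $V=V^\star$ and zero input, the positive definite function $\tilde\omega^\top\mathcal M\tilde\omega+\tilde\delta^\top\mathcal L(V^\star)\tilde\delta$ has derivative $-2\tilde\omega^\top\mathcal D\tilde\omega$, and $\tilde\omega\equiv0$ forces $\tilde\delta=0$. By LaSalle's principle, $\|e^{A(V^\star)t}\|\le C_0e^{-\lambda_\omega t}$ for some $C_0,\lambda_\omega>0$.

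The integral $I_V:=\int_0^\infty\|A(V(t))-A(V^\star)\|\,dt$ is finite. By Gr\"onwall's inequality, the transition matrix of $A(V(\cdot))$ from $t'$ to $t$ has norm at most $C_0e^{C_0I_V}e^{-\lambda_\omega(t-t')}$. Variation of constants gives the claim.
\end{proof}

\section{Conclusion}
For the decoupled model with lossless lines, inductive shunts and exact optimization, condition~\eqref{eq:adm} with a common voltage gain characterizes the positive tunings that are stable for all networks, tolerances and bounded sampling intervals. These tunings have a unique positive steady state, which exponentially attracts every trajectory with nonnegative voltages. Under local loading bounds, explicit invariant sets also guarantee positivity and recursive feasibility. The power-sharing tuning is not among them when full updates are applied, but it is after a sufficient reduction of the update step. Lossy lines, constant-power loads and the dependence of reactive power on the angles are not covered, and remain for future work.

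\appendix
\section{Supporting Lemmas}
Part (c) of the first lemma is an instance of the relation between order-preserving and nonexpansive maps in~\cite{ct}.

\begin{lemma}\label{lem:opt}
Problem~\eqref{eq:opt} is feasible if and only if $m_{\max}-m_{\min}\le2V_\Delta$. Its solution $x(\alpha,m)$, extended as in Section~\ref{sec:setup}, is continuous and equals $\mdr m$ in the infeasible case. Moreover, (a)~$x$ lies between $\avg\alpha$ and $\mdr m$; (b)~$|x-\mdr m|\le V_\Delta$; and (c)~$x(\alpha,m)-x(\alpha',m')$ lies in the convex hull of $\avg{\alpha-\alpha'}$ and the numbers $m_i-m_i'$.
\end{lemma}

\begin{proof}
The feasible set is $[m_{\max}-V_\Delta,m_{\min}+V_\Delta]$. If it is empty, the smallest feasible tolerance leaves the single point $\mdr m$. In both cases $x=\min\{\max\{\avg\alpha,x^-\},x^+\}$, where
\[
x^-:=\min\{\mdr m,\,m_{\max}-V_\Delta\},\qquad x^+:=\max\{\mdr m,\,m_{\min}+V_\Delta\}.
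\]
Since $\mdr m-V_\Delta\le x^-\le\mdr m\le x^+\le\mdr m+V_\Delta$, (a) and (b) follow. The formula is continuous and nondecreasing in $(\avg\alpha,m)$, and adding a constant to all these arguments adds the same constant to $x$. Hence $x-x'$ is at most the largest difference of the arguments and at least the smallest, which is (c).
\end{proof}

\begin{lemma}\label{lem:tree}
Fix tunings $(a^{(l)},b^{(l)})$ for $l=0,\dots,L-1$, and numbers $V_0>0$ and $u^\star$ with $z^{(l)}:=\Vn+u^\star/b^{(l)}-V_0>0$. For real $q_0,q_1$, define
\begin{gather*}
f_\infty:=\frac1{b^{(L-1)}(1+2z^{(L-1)}/V_0)},\qquad
H(\zeta):=(1-\zeta^{-1})\sum_{l=0}^{L-1}\frac{\zeta^{-l}}{b^{(l)}}+f_\infty\zeta^{-L},\\
\chi(\zeta):=\zeta-q_0+q_1H(\zeta).
\end{gather*}
Let $Y$ denote either $y_1$ or $\avg y$, and suppose that $\chi$ has a zero with $|\zeta|>1$. Then there are a tree network using these tunings, with $n\ge4$ and all $\tau_j\ge1$, and a periodic schedule with the following properties. The profile $V_0\one$ is a plant equilibrium for the input $u^\star\one$. The period map of~\eqref{eq:lin} under the feedback $\tilde c(t_{s+1})=q_0\tilde c(t_s)-q_1Y(t_s)$ has spectral radius greater than one.
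\end{lemma}

\begin{proof}
The construction has a large parameter $M$ and a small parameter $\epsilon$, chosen in that order.

\step{Step 1: The tree.}
Let $M\ge4$ be even, and take $\Delta=1$ and $\Delta_s=M-1$. Form a path on the buses $1,\dots,N$, where $N:=(L-\frac12)M$. Give bus $j$ the $l$th tuning and $z_j^\star:=z^{(l)}$ when $(l-\frac12)M<j\le(l+\frac12)M$. For $\epsilon\in(0,1)$, set
\[
\tau_j:=\frac1\epsilon\ \ (j<N),\quad\tau_N:=1+\kappa_N,\quad k_j:=\epsilon^j\tau_j,\quad w_{j,j+1}:=\frac{\epsilon^{-j}}{V_0},\quad\sigma_j:=\frac{z_j^\star}{k_jV_0^2},
\]
and $r_j:=k_jb_j/a_j$. Attach $M^2$ further copies of bus $1$ to bus $2$, each by a line of weight $w_{12}$. By the choice of the $\sigma_j$, the flat profile is a plant equilibrium.

In~\eqref{eq:lin}, divided by $\tau_j$, the coupling of bus $j$ to bus $j+1$ equals one. Its coupling to each preceding neighbor equals $\epsilon$. As $\epsilon\downarrow0$ with $M$ fixed, the coefficients therefore converge to those of
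\begin{equation}\label{eq:chain}
\dot y_j=y_{j+1}-y_j+f_j\dot{\tilde c}\quad(1\le j\le N),\qquad y_{N+1}:=f_\infty\tilde c,
\end{equation}
where each copy obeys the same equation as bus $1$. The period map depends continuously on the coefficients. It thus suffices to treat~\eqref{eq:chain} for one value of $M$.

\step{Step 2: Step responses.}
Put $f_j:=f_\infty$ for $j>N$. The functions
\[
\phi_j(t):=\sum_{i\ge0}e^{-t}\frac{t^i}{i!}f_{j+i}
\]
satisfy $\phi_j(0)=f_j$, $\dot\phi_j=\phi_{j+1}-\phi_j$ and $\phi_{N+1}\equiv f_\infty$. They are bounded uniformly in $j$, $t$ and $M$. Assign $\phi_1$ to each copy of bus $1$. Let $\phi$ be $\phi_1$ if $Y=y_1$, and the mean over all buses otherwise. Because $N/M^2\to0$, we have $\sup_t|\phi-\phi_1|\to0$ as $M\to\infty$.

Let $\psi_l:=\int_0^1\phi(lM+t)\,dt$. The value $\phi_1(lM+t)$ is the expectation of $f_{1+P}$, where $P$ is Poisson with mean $lM+t$. For fixed $l$, Chebyshev's inequality shows that $|1+P-lM|<M/2$ with probability tending to one, uniformly in $t\in[0,1]$. Hence $\psi_l\to1/b^{(l)}$ for $l<L$, and $\psi_l\to f_\infty$ for $l\ge L$. By dominated convergence,
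\[
H_M(\zeta):=(1-\zeta^{-1})\sum_{l\ge0}\psi_l\zeta^{-l}\longrightarrow H(\zeta)
\]
locally uniformly on $|\zeta|>1$. Since $\chi\not\equiv0$, Hurwitz's theorem gives, for large $M$, a point with $|\zeta|>1$ and $\zeta=q_0-q_1H_M(\zeta)$.

\step{Step 3: An eigenvector.}
Set $\tilde c(sM):=\zeta^s$ for all $s\in\mathbb Z$, and interpolate by holds and ramps. Define
\[
y_j(t):=\int_{-\infty}^t\phi_j(t-t')\,\dot{\tilde c}(t')\,dt' .
\]
The integral converges because $|\zeta|>1$. These functions solve~\eqref{eq:chain} and satisfy $y(t+M)=\zeta y(t)$. Summing over the ramps gives $Y(sM)=H_M(\zeta)\zeta^s$, so the feedback law holds. Thus the nonzero vector $(\tilde c(0),y(0))$ is an eigenvector of the period map with eigenvalue $\zeta$.
\end{proof}

The next fact belongs to the classical theory of delay difference equations; see~\cite{kuruklis}. We include a short proof.

\begin{lemma}\label{lem:root}
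If $p,q\in\R$ and $|p|+|q|>1$, then for some integer $L\ge1$ the function $\zeta-p-q\zeta^{-L}$ has a zero with $|\zeta|>1$.
\end{lemma}

\begin{proof}
If $|p|>1$, the functions converge to $\zeta-p$ locally uniformly on $|\zeta|>1$ as $L\to\infty$, and Hurwitz's theorem applies. If $|p|\le1$, then $1-|p|<|q|$, so there is a root of unity $\zeta_0$ with $0<|\zeta_0-p|<|q|$. Let $L\to\infty$ through multiples of its order, and substitute $\zeta=\zeta_0e^{w/L}$. The functions converge locally uniformly in $w$ to $\zeta_0-p-qe^{-w}$. This limit has a zero with $\operatorname{Re}w=\ln(|q|/|\zeta_0-p|)>0$, and Hurwitz's theorem applies again.
\end{proof}

For the last lemma, we recall the constants of~\cite[Theorem~1]{src}. Let $\tau:=\tau_{\max}$, $\widehat Q:=Q(\Vn\one)$, $\bar u_i:=a_ir_i\widehat Q_i$, and
\begin{gather*}
d_B^2:=\textstyle\sum_i\bigl(\sigma_i+2\sum_jw_{ij}\bigr)^2,\qquad L_Q:=d_B(2\sqrt n\,\Vn+R_V),\\
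B_1:=\max_ia_i+\sqrt n\max_i|b_i-1|,\qquad B_2:=\max_i|b_i-1|r_i+\sqrt n\max_ia_ir_i,\\
X_\star:=\sqrt n\,V_\Delta+B_2\|\widehat Q\|_2+\|\bar u\|_2+B_1R_V+B_2R_q .
\end{gather*}
The certificate is $c_\star<\alpha_0\rho_\Omega$, where we write $\alpha_0$ for the decay rate called $\alpha$ in~\cite{src}. Denote the parameters $\varepsilon_{r,2},\varepsilon_u,\varepsilon_d>0$ of that paper by $\varepsilon_1,\varepsilon_2,\varepsilon_3$. Its constants $K_u$ and $K_d$ serve as upper bounds for $\max_i1/(3b_i\tau_i^2)$ and $\max_i1/(3b_i\tau_i)$. Its definitions then give, with $\nu>0$,
\begin{gather*}
c_\star\ge\sum_{j=1}^3\frac{A_j^2}{2\varepsilon_j},\qquad
(A_1,A_2,A_3):=\frac1{3\tau^2}\Bigl(k_{\max}L_Q\Vn,\ \frac{X_\star}{b_{\min}},\ \frac{2\tau X_\star}{b_{\min}\Delta}\Bigr),\\
0<c_V\le\frac1{3\tau^2}-\sum_{j=1}^3\frac{\varepsilon_j}2,\qquad
0<\alpha_0\le6\tau\Bigl(c_V-\frac{\nu L_Q^2}{4\tau}\Bigr),\qquad
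\rho_\Omega=\min\Bigl\{\frac{R_V^2}{6\tau},\frac{\nu R_q^2}2\Bigr\}.
\end{gather*}

\begin{lemma}\label{lem:source}
Let $R:=\min\{R_V,R_q/L_Q\}$. If $c_\star<\alpha_0\rho_\Omega$, then
\[
k_{\max}L_Q\Vn+\Bigl(1+\frac{2\tau}\Delta\Bigr)\frac{X_\star}{b_{\min}}<R .
\]
In particular, $(1+2\tau/\Delta)(B_1+B_2L_Q)<b_{\min}$.
\end{lemma}

\begin{proof}
The first term in $\rho_\Omega$ gives $\alpha_0\rho_\Omega\le c_VR_V^2$. With $\nu':=\nu L_Q^2/(4\tau)$, the second gives
\[
\alpha_0\rho_\Omega\le12\tau^2\nu'(c_V-\nu')\frac{R_q^2}{L_Q^2}\le3\tau^2c_V^2\frac{R_q^2}{L_Q^2}\le c_V\frac{R_q^2}{L_Q^2}.
\]
Hence $c_\star<c_VR^2$. By the arithmetic--geometric mean inequality,
\[
R\sum_jA_j\le\sum_j\Bigl(\frac{A_j^2}{2\varepsilon_j}+\frac{\varepsilon_jR^2}2\Bigr)<\frac{R^2}{3\tau^2},
\]
which is the first claim. The second follows from $X_\star>(B_1+B_2L_Q)R$.
\end{proof}

\end{document}
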